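# Minimax Limits of Sobolev Training for Hölder Targets under an Unknown Input Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent analysis of Sobolev training converts gradient error into prediction error through the Poincaré inequality, a step that gives up one derivative. We show that, up to subpolynomial factors, no estimator recovers this derivative when the input density is unknown. The setting is a Hölder ball of smoothness $\alpha\ge1$ on $[0,1]^d$, $d\ge2$, with noisy function values and a density known only to lie within a fixed, arbitrarily small tolerance of uniform. With exact gradients, the minimax squared error is $n^{-\min\{1,2\alpha/(d+2)\}+o(1)}$, against $n^{-\min\{1,2\alpha/d\}+o(1)}$ for uniform inputs. With noisy gradients, the unknown density changes the exponent if and only if $\alpha<2$. For $1<\alpha<2$, the risk in both cases is $n^{-2\alpha/(d+2)}e^{-\Theta(\sqrt{\log n})}$. Our bounds are uniform in the Lipschitz constant and the noise levels, and they locate the sample size at which exact gradients begin to help.

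**Keywords:** Sobolev training, gradient data, minimax lower bound, random design, Poincaré inequality.

## 1. INTRODUCTION

Sobolev training fits a model to both the values and the gradients of a target (Czarnecki et al., 2017). Its kernel version was studied by Shi et al. (2010) and by ul Abdeen et al. (2023). The latter bound the error in a Sobolev norm under an unknown sampling distribution, and then use the Poincaré inequality to obtain a gain in $L^2$. Their experiments suggest that the gain appears when the Lipschitz constant is small enough or the sample is large enough.

The Poincaré step looks like the natural place to improve this analysis. Gradient errors at random points should cancel when integrated, whereas the inequality lets them accumulate. For uniform inputs, they can indeed be made to cancel. This paper asks whether the same is possible without knowing the input density.

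Earlier work leaves the question open. Hall and Yatchew (2007) obtain fast rates from derivative data by dividing by an estimated density, which they assume to have more than $d$ bounded derivatives. Dai (2025) gives minimax rates for tensor product spaces with differentiable kernels. Brogat-Motte et al. (2026) prove upper bounds for targets inside a reproducing kernel Hilbert space (RKHS). Fisher et al. (2025) use replica calculations to show that gradients can hurt a random feature model. To our knowledge, no lower bound for learning from gradient data has shown a cost of not knowing the density.

Such costs are known for scalar functionals, going back to Robins and Ritov (1997). Recent examples are Hou and Li (2026) and Aronow and Lopatto (2026). The last work, on variance estimation, is the closest in technique: it matches many density-weighted moments of two priors, in the tradition of Lepski et al. (1999). We use that idea too. The new obstacle is that the observed field must be a gradient and may be seen without noise. In dimension $d\ge2$, it cannot be chosen independently cell by cell.

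Our contributions, for Hölder balls on the cube with $d\ge2$, are these.

1. We prove that an unknown density adds one explicit term to the minimax risk, even with exact gradients. The upper and lower bounds match up to $e^{O(\sqrt{\log n})}$, uniformly in the Lipschitz constant and the noise levels.
2. For $\alpha>1$, whenever the new term dominates by a power of $n$, we show that a factor $e^{-\Theta(\sqrt{\log n})}$ is present in the true risk.
3. For exact gradients, we derive a minimax counterpart of the empirical thresholds. For $\alpha=1$ and an unknown density, the gain is subpolynomial for every Lipschitz constant.

Section 2 defines the problem, and Section 3 gives the results and the main construction. Section 4 works out two examples, and Section 5 concludes. The appendices complete the proofs.

## 2. PROBLEM SETTING AND PRELIMINARIES

Let $X=[0,1]^d$ with $d\ge2$. The inputs $x_1,\dots,x_n$ are independent with density $p$, and we observe

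$$y_i^0=f(x_i)+\sigma_0\varepsilon_i^0,\qquad \tilde y_i=\nabla f(x_i)+\sigma_1\tilde\varepsilon_i. \tag{1}$$

Here $\sigma_0>0$ and $0\le\sigma_1\le\infty$. The case $\sigma_1=0$ gives exact gradients, and $\sigma_1=\infty$ stands for classical training on values alone. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $D^m$ for any partial derivative of order $m$.

**Definition 1.** *For $\alpha\ge1$, $L>0$ and $\ell=\lfloor\alpha\rfloor$, the ball $\Sigma(\alpha,L)$ consists of all $f\in C^\ell(X)$ with $|D^mf|\le L$ for $1\le m\le\ell$ and*
$$|D^\ell f(x)-D^\ell f(x')|\le L|x-x'|^{\alpha-\ell}.$$

**Definition 2.** *For $0\le\theta\le1/2$, let $\mathcal P_\theta$ be the set of densities on $X$ with $|p-1|\le\theta$. The minimax risk is*
$$R_\theta=\inf_{\hat f}\ \sup_{f\in\Sigma(\alpha,L),\ p\in\mathcal P_\theta}E\|\hat f-f\|^2 .$$

Thus $R_0$ is the risk for uniform inputs. Every $p\in\mathcal P_\theta$ satisfies a Poincaré inequality with a bounded constant, and its $L^2$ norm is equivalent to $\|\cdot\|$.

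Put $\nu_j=\min\{\sigma_0^2,\sigma_1^2j^{-2/d}\}$, $L_n=Ln^{-(\alpha-1)/d}$ and $\eta=Ln^{-\alpha/d}/\sigma_0$. Our rates involve two quantities:

$$\Phi=\frac{\sigma_0^2}{n}+L^2n^{-2\alpha/d}+\max_{j\ge1}\min\Big\{L^2j^{-2\alpha/d},\frac{j\nu_j}{n}\Big\}, \tag{2}$$

$$\Psi=\sigma_0^2\,\eta^{\frac{2d}{d+2}}=L^{\frac{2d}{d+2}}\,\sigma_0^{\frac4{d+2}}\,n^{-\frac{2\alpha}{d+2}}. \tag{3}$$

**Remark 1.** *Up to constants, $\Psi=\min_{r>0}\{r^2L_n^2+\sigma_0^2/(nr^d)\}$. The first term is what the Poincaré inequality on cubes of side $r$ yields from a gradient error $L_n$. The inequality does not control the means on these cubes, and the second term is the cost of learning them from values.*

## 3. MAIN RESULTS

**Assumption 1.** *All noise coordinates in (1) are independent of each other and of the inputs. They have a common law with mean zero and variance one, whose squared Hellinger distance to its translate by $u$ is $O(u^2)$.*

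This covers Gaussian noise. It also covers bounded noise with a rescaled $\cos^2$ density.

Constants $c,C>0$ depend only on $d,\alpha,\theta$ and the noise law. The same holds for the meaning of "large $n$" and $o(1)$. None of them depends on $L,\sigma_0$ or $\sigma_1$, except in statements that fix these parameters.

### 3.1 Learning rates under an unknown input density

**Theorem 1.** *Let Assumption 1 hold, let $0<\theta\le1/2$, and let $n$ be large.*

*(a) We have $R_\theta\ge c\,\Phi+e^{-C\sqrt{\log n}}\,\Psi$.*

*(b) Suppose only the pairs $(x_i,\nabla f(x_i))$ are observed. Then $\nabla f$ can be estimated with risk at most $(\log n)^CL_n^2$, while every estimator of $f$ satisfies*
$$\sup_{f\in\Sigma(\alpha,L),\ p\in\mathcal P_\theta}E\min_{z\in\mathbb R}\|\hat f-f-z\|^2\ge e^{-C\sqrt{\log n}}L_n^2 .$$

**Proof.** See Appendix B.3. □

**Remark 2.** *Part (b) is the sense in which the Poincaré step is sharp: up to $n^{o(1)}$, the centered function is as hard to learn as its gradient. The hard targets and densities depend on $n$. The densities are $C^\infty$, but their derivatives are not uniformly bounded.*

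**Theorem 2.** *Let Assumption 1 hold, and let $n$ be large.*

*(a) We have $c\,\Phi\le R_0\le(\log n)^C\Phi$.*

*(b) For $\theta\le1/2$, we have $R_\theta\le(\log n)^C(\Phi+\Psi)$.*

*(c) If $\theta\le1/2$, $\alpha>1$ and $\epsilon>0$, then $R_\theta\le n^\epsilon\Phi+e^{-c\sqrt{\log n}}\Psi$. Here $c$ and the threshold on $n$ also depend on $\epsilon$.*

**Proof.** See Appendix B.4. □

Part (a) uses standard methods and serves as the benchmark. Evaluating (2) and (3) gives the following rates, whose first row is classical (Stone, 1982).

**Corollary 1.** *Under Assumption 1, fix $L,\sigma_0,\sigma_1$ and $0<\theta\le1/2$. The minimax risk is $n^{-\kappa+o(1)}$, with $\kappa$ as follows.*

| Data | Uniform inputs | Unknown $p\in\mathcal P_\theta$ |
|---|---|---|
| Values only | $\frac{2\alpha}{2\alpha+d}$ | $\frac{2\alpha}{2\alpha+d}$ |
| Values and noisy gradients | $\frac{2\alpha}{2\alpha+d-2}$ | $\min\{\frac{2\alpha}{2\alpha+d-2},\frac{2\alpha}{d+2}\}$ |
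| Values and exact gradients | $\min\{1,\frac{2\alpha}{d}\}$ | $\min\{1,\frac{2\alpha}{d+2}\}$ |

*For noisy gradients with $1<\alpha<2$, and for exact gradients with $1<\alpha<1+d/2$,*
$$R_\theta=n^{-\frac{2\alpha}{d+2}}\,e^{-\Theta(\sqrt{\log n})}.$$

### 3.2 Proof framework

If the density could vanish on thin shells, a staircase function with all its slope on those shells would be invisible to gradient data. Densities in $\mathcal P_\theta$ cannot vanish. However, a small box contains few inputs, so the likelihood is a low-degree polynomial in a local density parameter. We can therefore extrapolate from admissible densities to vanishing ones. The resulting prior is signed, and we make it nearly positive by adding random perturbations to the target, one layer of boxes at a time.

Let $J=\lceil\sqrt{\log n}\,\rceil$ and $\theta'=2^{-d-1}\theta$. The admissible parameter values are $\mathcal T=\{i\theta'/J:0\le i\le J\}$. The values to which we extrapolate are $t_j^*=1+j/J$, $0\le j\le J$.

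**Lemma 1.** *There are numbers $w_j$, functions $v_j:\mathcal T\to\mathbb R$ and a number $1\le V\le e^{CJ}$ such that $\sum_jv_j(t)=1$, $\sum_j|v_j(t)|\le V$, and*
$$\sum_{t\in\mathcal T}v_j(t)P(t)=w_jP(t_j^*) \tag{4}$$
*for every polynomial $P$ of degree at most $J$.*

**Proof.** Let $(\mathcal L_t)$ and $(\mathcal L_j^*)$ be the Lagrange bases for the two sets of nodes. Put $w_j=\sum_{t'\in\mathcal T}\mathcal L_j^*(t')$ and $v_j(t)=w_j\mathcal L_t(t_j^*)$. Interpolation on $\mathcal T$ gives (4). Interpolation on the $t_j^*$ gives $\sum_jv_j(t)=\sum_{t'}\mathcal L_t(t')=1$.

For $J+1$ nodes in $[0,2]$ with spacing $b/J$, the $i$th Lagrange polynomial is bounded on $[0,2]$ by $(2J/b)^J/(i!(J-i)!)\le(4e/b)^J$. This gives the bound on $V$. □

*Boxes.* Define $h$ by $2n(2h)^d=e^{-2J}$. Let $r\ge8h$ with $1/r$ an integer, and split $X$ into cubes $A=x_A+[0,r]^d$. Fix a nonzero $g_0\in C_c^\infty((1/4,3/4)^d)$ with $0\le g_0\le1$, and put
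$$g_A(x)=\frac rh\,g_0\Big(\frac{x-x_A}{r}\Big),\qquad g=\sum_Ag_A .$$

We use the boxes $Q_k=hk+(-h,h)^d$, $k\in\mathbb Z^d$, whose cores $hk+[-h/2,h/2]^d$ meet the support of $g$. Each box lies in one cube $A(k)$. For large $n$, there are at most $h^{-d}\le n^2$ boxes.

Give each box a layer $\iota(k)\in\{1,\dots,2^d\}$ according to the parities of the coordinates of $k$, and order the boxes by increasing layer. Boxes in one layer are disjoint. The *parents* of $k$ are the boxes in lower layers that meet $Q_k$. There are fewer than $3^d$ of them.

*Densities.* For $0\le j\le J$, define the disjoint shells
$$S_j=\Big\{x:\ \frac{2j+1}{4J+6}\le|x|_\infty-\frac12\le\frac{2j+2}{4J+6}\Big\}.$$
Choose a smooth $\chi_j$ that equals one in the region enclosed by $S_j$ and zero beyond $S_j$, with $|D^m\chi_j|\le CJ^m$ for $0\le m\le\ell+1$. Choose $\psi\in C_c^\infty((-1,1)^d)$ with $0\le\psi\le1$ and $\psi=1/t_j^*$ on $S_j$. Write $S_{k,j},\chi_{k,j},\psi_k$ for the copies rescaled to $Q_k$.

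For $t=(t_k)$ with entries in $\mathcal T$, let
$$q_t=\prod_k(1-t_k\psi_k),\qquad Z_t=\int_Xq_t,\qquad p_t=q_t/Z_t .$$
Each point lies in at most $2^d$ boxes, so $1-\theta/2\le q_t\le1$ and $p_t\in\mathcal P_\theta$.

*Targets.* Recursively define a vector $b_k$ of functions supported in $Q_k$. It has blocks indexed by $j=0,\dots,J$, and block $j$ is
$$\chi_{k,j}\cdot\big(g(hk)-g,\ (-b_l)_{l\text{ parent of }k}\big).$$
The length of $b_k$ is at most $D_*=CJ^{2^d}$. Up to sign, each entry is a function $(g(hl)-g)\chi_{l,j}$ multiplied by fewer than $2^d$ further cutoffs. Since $|D^mg|\le Ch^{-m}$ for $1\le m\le\ell+1$, every entry $b$ satisfies
$$|D^mb|\le C(J/h)^m,\qquad0\le m\le\ell+1. \tag{5}$$

For signs $\omega=(\omega_A)$ and coefficient vectors $\zeta=(\zeta_k)$, put
$$F_{\omega,\zeta}=\sum_A\omega_Ag_A+\sum_k\zeta_k\cdot b_k .$$
Let $F_{<k}$ be the same expression with the second sum restricted to boxes before $k$. Let $u_{k,j}$ be the vector whose block $j$ is $(\omega_{A(k)},(\zeta_l)_{l\text{ parent of }k})$ and whose other blocks vanish. Then
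$$u_{k,j}\cdot b_k=\chi_{k,j}\big(\omega_{A(k)}g(hk)-F_{<k}\big). \tag{6}$$
Adding this term to $F_{<k}$ makes it constant in the region enclosed by $S_{k,j}$.

*The signed prior.* Put
$$\Lambda=2\cdot3^dVe^J,\qquad\Gamma=\Lambda^{2^{d+1}}\le e^{CJ},\qquad s_k=\Lambda^{2\iota(k)-1}.$$
Let $\varrho_k(z)\propto e^{-|z|_1/s_k}$ be a Laplace probability density, and define
$$\mu_{\omega,t}(d\zeta)=\prod_k\pi_k\,d\zeta,\qquad\pi_k=\sum_{j=0}^Jv_j(t_k)\,\varrho_k(\zeta_k-u_{k,j}). \tag{7}$$
Each $\pi_k$ depends only on $\zeta_k$ and earlier variables, and integrates to one in $\zeta_k$. Hence the signed measure $\mu_{\omega,t}$ has mass one. The lower bound rests on two further properties.

**Lemma 2.** *For large $n$ and all $\omega,t$, there is a probability measure $\mu^+_{\omega,t}$, concentrated on $\{\max_k|\zeta_k|_1\le\Gamma\}$, within $1/n$ of $\mu_{\omega,t}$ in total variation norm.*

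**Proof.** See Appendix B.1. □

**Lemma 3.** *Fix a cube $A$ and inputs $x_1,\dots,x_n$ with at most $J$ in each box. Let $O_A(F)$ list $\nabla F(x_i)$ for all $i$, and $F(x_i)$ for $x_i\notin A$. The image of the signed measure*
$$\sum_t\Big(\prod_iq_t(x_i)\Big)\mu_{\omega,t} \tag{8}$$
*under $\zeta\mapsto O_A(F_{\omega,\zeta})$ does not depend on $\omega_A$.*

**Proof.** See Appendix B.2. □

For the upper bounds, we learn low frequencies from values and high frequencies from gradients. The extra gain in Theorem 2(c) comes from about $\sqrt{\log n}$ rounds of bias correction on a grid finer than the sample. This is in the spirit of the higher order estimators of Robins et al. (2008).

## 4. EXAMPLES

**1. Effect of the Lipschitz constant and the sample size.** The parameter $L$ bounds the partial derivatives of $f$, and it enters the rates through $\eta=Ln^{-\alpha/d}/\sigma_0$. By Theorems 1 and 2, up to factors $e^{O(\sqrt{\log n})}$, the risk divided by $\sigma_0^2$ is

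$$\begin{aligned}
&n^{-1}+\eta^2+\eta^{2d/(2\alpha+d)}&&\text{with values only,}\\
&n^{-1}+\eta^2+\eta^{2d/(d+2)}&&\text{with exact gradients and an unknown density,}\\
&n^{-1}+\eta^2&&\text{with exact gradients and uniform inputs.}
\end{aligned}$$

The three expressions have the same order when $\eta\ge1$, that is, when $n\le(L/\sigma_0)^{d/\alpha}$. Beyond this sample size, and for $\alpha>1$, gradients gain a power of $\eta$ until the floor $1/n$ is reached. For $\alpha=1$, the first two expressions coincide for every $L$ and $n$.

For instance, with $d=4$, $\alpha=2$ and fixed $L,\sigma_0$, the three rates are $n^{-1/2}$, $n^{-2/3}$ and $n^{-1}$, up to $n^{o(1)}$.

**2. A lower bound in the RKHS setting.** Theorem 1 of ul Abdeen et al. (2023) assumes bounded data, a $C^2$ kernel with covering exponent $s$, and
$$D(\lambda):=\inf_{u\in\mathcal H_K}\big\{\|u-f\|_{L^2(p)}^2+\beta\|\nabla u-\nabla f\|_{L^2(p)}^2+\lambda\|u\|_{\mathcal H_K}^2\big\}\le\lambda^\gamma .$$
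Take a Matérn kernel with $\mathcal H_K=H^m(X)$ for an integer $m>1+d/2$. Its covering exponent in the $C^1$ norm is $s=d/(m-1)$ (Edmunds and Triebel, 1996). Fix $\beta$, bounded noise and $0<\gamma<s/2$, and set $\alpha=1+d\gamma/s<1+d/2$.

For fixed $L$ and large $n$, Appendix B.3 proves the $\Psi$ bound with targets supported in the interior of $X$. Convolve such a target with a smooth kernel of order $\ell$ at scale $b=\lambda^{1/(2m-2)}\le1$. The $C^1$ error is $O(Lb^{\alpha-1})$, and the $H^m$ norm is $O(Lb^{\alpha-m})$. For $\lambda>1$, use $u=0$. Thus $D(\lambda)\le\lambda^\gamma$ once $L$ is a small constant.

Under those hypotheses, every estimator therefore has worst-case risk at least
$$n^{-\frac{2(1+d\gamma/s)}{d+2}}\,e^{-O(\sqrt{\log n})},$$
even with exact gradients and nearly uniform inputs.

## 5. CONCLUSION AND FUTURE WORK

For Hölder targets and an unknown, nearly uniform density, a localized Poincaré inequality predicts the correct additional term in the minimax risk, up to $n^{o(1)}$. Improving this term by a power of $n$ requires further assumptions, such as information about the density.

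Our upper bounds use specially built estimators with known $\alpha,L,\sigma_0,\sigma_1$. We have not determined whether Sobolev kernel ridge regression attains them. The constant in $e^{-\Theta(\sqrt{\log n})}$ also remains open, as does the amount of density smoothness that restores the rate for uniform inputs.

## Appendix A. SUPPLEMENTARY MATERIAL

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation distance (Tsybakov, 2009). We also need two standard tools.

**Lemma 4 (Assouad).** *Split $X$ into cubes $A$ of side $r$, and let $\bar f_\omega=a\sum_A\omega_Ag_0((\cdot-x_A)/r)$. Suppose the laws $P_\omega$ are within total variation distance $1/2$ whenever their indices differ in one sign. Then every estimator satisfies*
$$\operatorname{avg}_\omega E_\omega\|\hat f-\bar f_\omega\|^2\ge\tfrac12a^2\|g_0\|^2 .$$

**Proof.** If $\omega,\omega'$ differ only at $A$, the two squared errors on $A$ sum to at least $2a^2r^d\|g_0\|^2$. Integrate against $P_\omega\wedge P_{\omega'}$, average over $\omega$, and sum over $A$. □

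Let $\mathcal V_b$ be the space of piecewise polynomials of degree at most $\ell$ on the grid of side $b$. For $f\in\Sigma(\alpha,L)$, Taylor's theorem shows that $f$ is uniformly within $CLb^\alpha$ of $\mathcal V_b$. Each first partial derivative is uniformly within $CLb^{\alpha-1}$ of $\mathcal V_b$.

**Lemma 5 (local polynomials).** *Let $n$ be large and $p\in\mathcal P_{1/2}$. There are a mesh $h_0\asymp(\log n/n)^{1/d}$ and an event $\mathcal E$, determined by the first $\lceil n/2\rceil$ inputs, with $P(\mathcal E^c)\le n^{-2\alpha/d}$. On $\mathcal E$, these inputs determine a linear map $\mathcal S$ from their labels to $\mathcal V_{h_0}$ that reproduces $\mathcal V_{h_0}$ and satisfies $\|\mathcal Sy\|_\infty\le C|y|_\infty$. For a vector $\varepsilon$ of independent standardized errors,*
$$E\langle\mathcal S\varepsilon,\varphi\rangle^2\le C\|\varphi\|^2/n,\qquad E(\mathcal S\varepsilon)(x)^2\le C .$$

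**Proof.** Split each cell into $M^d$ equal subcells. Let $\mathcal E$ be the event that each subcell contains at least $n(h_0/M)^d/8$ of the inputs. Chernoff's bound gives the stated probability when $nh_0^d$ is a large multiple of $\log n$.

Give input $i$ a weight $z_i\le8/n$, equal to the volume of its subcell divided by the number of inputs in it. Let $\mathcal S$ be weighted least squares on each cell $Q$. By equivalence of norms on polynomials of degree at most $\ell$,
$$\Big|\sum_{x_i\in Q}z_iP(x_i)^2-\int_QP^2\Big|\le\frac CM\int_QP^2 .$$
Fix an integer $M\ge2C$. Then $\int_Q(\mathcal Sy)^2\le2\sum_{x_i\in Q}z_iy_i^2$. This gives the uniform bound and $\|\mathcal Sy\|^2\le16|y|_2^2/n$, hence the first variance bound. The second follows because point evaluation on $\mathcal V_{h_0}$ has squared norm at most $Ch_0^{-d}\le Cn$. □

## Appendix B. MISSING PROOFS

### B.1 Proof of Lemma 2

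Call box $k$ *exceptional* if $\min_j|\zeta_k-u_{k,j}|_1>\Lambda s_k/2$. Induction over the layers gives two statements.

- If no ancestor of $k$ is exceptional, then $|u_{k,j}|_1\le3^d\Lambda^{2\iota(k)-2}\le s_k/(2V)$ for all $j$.
- If $k$ is not exceptional either, then $|\zeta_k|_1\le s_k/2+\Lambda s_k/2\le\Lambda^{2\iota(k)}\le\Gamma$.

In the first situation,
$$\Big|\frac{\varrho_k(\zeta_k-u_{k,j})}{\varrho_k(\zeta_k)}-1\Big|\le e^{1/(2V)}-1\le\frac1V .$$
Since $\sum_jv_j=1$ and $\sum_j|v_j|\le V$, it follows that $\pi_k\ge0$ for every value of $\zeta_k$.

If $\xi$ has density $\varrho_k$, then $Ee^{|\xi|_1/(2s_k)}\le2^{D_*}$. By Markov's inequality, whatever the earlier variables are,
$$\int|\pi_k|\,\mathbf 1\{k\text{ exceptional}\}\,d\zeta_k\le\epsilon_n:=V2^{D_*}e^{-\Lambda/4}.$$

Consider the event that the set of exceptional boxes is exactly $I$. On this event, $|\pi_k|$ equals

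- $|\pi_k|\mathbf 1\{k\text{ exceptional}\}$ if $k\in I$;
- $|\pi_k|$ if $k\notin I$ has an ancestor in $I$;
- $\pi_k\mathbf 1\{\text{no ancestor of }k\text{ is exceptional}\}$ otherwise.

These nonnegative functions depend only on $\zeta_k$ and earlier variables. Their integrals in $\zeta_k$ are at most $\epsilon_n$, $V$ and $1$, respectively. Each box has at most $N_0=(2^{d+1}+1)^d$ descendants. Integrating in reverse order therefore bounds the $|\mu_{\omega,t}|$-mass of the event by $(\epsilon_nV^{N_0})^{|I|}$.

The sum over nonempty $I$ is at most $(1+\epsilon_nV^{N_0})^{n^2}-1$. This is below $1/(2n)$ for large $n$, because $\Lambda\ge e^J$ while $D_*$, $\log V$ and $\log n$ are bounded by polynomials in $J$.

On the set with no exceptional box, $\mu_{\omega,t}$ is thus nonnegative and has mass within $1/(2n)$ of one. Restrict it to that set and normalize to obtain $\mu^+_{\omega,t}$. □

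### B.2 Proof of Lemma 3

For $\mathbf j=(j_k)$, let $\mathbb L_{\omega,\mathbf j}$ be the law of the recursion $\zeta_k=u_{k,j_k}+\xi_k$, where the $\xi_k$ are independent with densities $\varrho_k$. Expanding (7) gives
$$\mu_{\omega,t}=\sum_{\mathbf j}\Big(\prod_kv_{j_k}(t_k)\Big)\mathbb L_{\omega,\mathbf j}.$$
The polynomial $\prod_i(1-t_k\psi_k(x_i))$ has degree at most $J$ in $t_k$. Applying (4) in each variable shows that (8) equals
$$\sum_{\mathbf j}\Big(\prod_kw_{j_k}\prod_i\big(1-t^*_{j_k}\psi_k(x_i)\big)\Big)\mathbb L_{\omega,\mathbf j}.$$
The coefficients do not depend on $\omega$, and they vanish if some input lies in some $S_{k,j_k}$. It suffices to treat a fixed $\mathbf j$ for which all inputs avoid these shells.

By (6), under $\mathbb L_{\omega,\mathbf j}$ the function $F_{\omega,\zeta}$ is obtained from $\sum_A\omega_Ag_A$ by the successive updates
$$F\leftarrow(1-\chi_{k,j_k})F+\omega_{A(k)}g(hk)\chi_{k,j_k}+\xi_k\cdot b_k .$$
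By linearity, $F_{\omega,\zeta}=\sum_A\omega_A\phi_A+\Xi$, where $\Xi$ depends only on $\mathbf j$ and $\xi$. The function $\phi_A$ is supported in $A$. It is obtained from $g_A$ by the updates
$$\phi\leftarrow(1-\chi_{k,j_k})\phi+g(hk)\chi_{k,j_k}$$
over the boxes in $A$.

Near an input $x_i$, each of these cutoffs is identically zero or identically one. If some cutoff is one, then $\phi_A$ is locally equal to $g(hk)$ for the last such $k$. If all are zero, then $x_i$ lies in none of their cores, so $\phi_A=g_A=0$ near $x_i$.

In both cases $\nabla\phi_A(x_i)=0$. Hence $O_A(\phi_A)=0$, and $O_A(F_{\omega,\zeta})$ does not involve $\omega_A$. □

### B.3 Proof of Theorem 1

*Step 1: the bound $R_\theta\ge R_0\ge c\Phi$.* Take $p=1$. Two constant targets at distance $c\sigma_0/\sqrt n$ give the first term of (2).

For the second term, apply Lemma 4 with $1/r=\lceil(2n)^{1/d}\rceil$ and $a=cLr^\alpha$. A given cube contains no input with probability at least $1/2$.

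The third term is zero if $\sigma_1=0$. Otherwise, take $1/r=\lceil j^{1/d}\rceil$ and $a^2=c\min\{L^2j^{-2\alpha/d},j\nu_j/n\}$. Neighboring laws have squared Hellinger distance at most
$$Cnr^da^2(\sigma_0^{-2}+r^{-2}\sigma_1^{-2})\le1/4 .$$
In both applications, $\bar f_\omega\in\Sigma(\alpha,L)$ when $c$ is small.

*Step 2: choice of scales.* For (a), it remains to prove $R_\theta\ge e^{-CJ}\Psi$. If $\eta\ge1$, then $\Psi\le\sigma_0^2\eta^2\le\Phi$, and Step 1 suffices. Assume $\eta<1$, and set
$$\delta=L(h/J)^\alpha\Gamma^{-(d+2)},\qquad\text{so that}\qquad e^{-CJ}\sigma_0\eta\le\delta\le\sigma_0\Gamma^{-(d+2)}.$$
For a small constant $c_0\le1$, define $r_*$ by $nr_*^d(\delta r_*/h)^2=c_0\sigma_0^2$. Since $nh^d\le1$, we have $(r_*/h)^{d+2}\ge c_0\sigma_0^2/\delta^2$. Therefore
$$r_*/h\ge c\Gamma^2,\qquad\frac{c_0\sigma_0^2}{nr_*^d}=(\delta r_*/h)^2\ge e^{-CJ}\Psi .$$

If $r_*>1$, then $e^{-CJ}\Psi\le\sigma_0^2/n$, and Step 1 again suffices. Otherwise, put $r=1/\lceil1/r_*\rceil$ and $a=\delta r/h$. Then $r\ge8h$ for large $n$, and
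$$nr^da^2\le c_0\sigma_0^2,\qquad a^2\ge e^{-CJ}\Psi,\qquad\delta\Gamma=o(a). \tag{9}$$

*Step 3: the prior.* Given $\omega$, draw $t$ with probability $Z_t^n/Z$, where $Z=\sum_tZ_t^n$. Then draw $\zeta$ from $\mu^+_{\omega,t}$, and use $p=p_t$ and $f=\delta F_{\omega,\zeta}$. Let $P_\omega$ be the resulting law of the data. The joint density of $t$ and the inputs is $Z^{-1}\prod_iq_t(x_i)$.

By (5) and Lemma 2, $|D^mf|\le C\delta\Gamma(J/h)^m$ for $1\le m\le\ell+1$. Consequently,
$$|D^\ell f(x)-D^\ell f(x')|\le C\delta\Gamma(J/h)^\ell\min\{1,J|x-x'|/h\}\le C\delta\Gamma(J/h)^\alpha|x-x'|^{\alpha-\ell}.$$
Since $\delta\Gamma(J/h)^\alpha=o(L)$, we have $f\in\Sigma(\alpha,L)$. Also,
$$\|f-\bar f_\omega\|_\infty\le C\delta\Gamma=o(a). \tag{10}$$

*Step 4: neighboring laws are close.* Let $\omega,\omega'$ differ only at $A$. Define $P_\omega^A$ like $P_\omega$, but with $y_i^0=\sigma_0\varepsilon_i^0$ whenever $x_i\in A$.

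For fixed $(t,\zeta)$, we have $|f|\le2a$. The modification therefore costs squared Hellinger distance at most $Cnr^da^2/\sigma_0^2\le Cc_0$. Choose $c_0$ so that it costs at most $1/8$ in total variation distance. The same bound holds after mixing over $(t,\zeta)$.

For every $t$, the probability that some box contains more than $J$ inputs is at most
$$h^{-d}\big(2n(2h)^d\big)^{J+1}=2^{d+1}ne^{-2J^2}\le2^{d+1}/n .$$
Discard such inputs, and then replace $\mu^+_{\omega,t}$ by $\mu_{\omega,t}$. By Lemma 2, these operations change $P_\omega^A$ by $O(1/n)$ in total variation norm.

The modified labels are a function of $O_A(F_{\omega,\zeta})$ and independent noise. By Lemma 3, the resulting signed measures for $\omega$ and $\omega'$ are equal. Thus the total variation distance between $P_\omega$ and $P_{\omega'}$ is at most $1/4+O(1/n)\le1/2$.

Since $\|\hat f-f\|^2\ge\frac12\|\hat f-\bar f_\omega\|^2-\|f-\bar f_\omega\|^2$, Lemma 4 and (10) give
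$$R_\theta\ge\tfrac14a^2\|g_0\|^2-o(a^2).$$
Together with (9), this proves (a).

*Step 5: part (b).* Use the prior of Step 3 with the same formula for $\delta$, but with $r=1$ and $a=\delta/h\ge e^{-CJ}L_n$. Relation (10) still holds because $h\Gamma\to0$. No values are observed, so Step 4 shows that the two data laws are within $O(1/n)$.

The functions $\pm ag_0$ are at distance at least $ca$ in $L^2$ modulo constants. The proof of Lemma 4, applied in that quotient space, gives the lower bound.

To estimate $\nabla f$, apply $\mathcal S$ to each coordinate on $\mathcal E$, and return zero otherwise. The risk is at most $CL^2(h_0^{2\alpha-2}+n^{-2\alpha/d})\le(\log n)^CL_n^2$. □

### B.4 Proof of Theorem 2

The lower bound in (a) was proved in Step 1 of Appendix B.3.

For the upper bounds, return the average of the $y_i^0$ on $\mathcal E^c$. Its conditional risk is at most $CL^2+\sigma_0^2/n$, so this event contributes at most $C\Phi$. From now on, condition on the first $\lceil n/2\rceil$ inputs, and assume $\mathcal E$ holds. Put $\hat F=\mathcal Sy^0$ and $u_0=\mathcal S\tilde y$, the latter coordinatewise.

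A *gradient estimate of type $(\kappa_1,\kappa_2)$*, with $\kappa_1\ge0$ and $\kappa_2\ge1$, assigns a statistic $G(\varphi)$ to each vector field $\varphi\in L^2$. We require that, for some deterministic field $\Delta$ and all $\varphi$,
$$\|\Delta\|\le\kappa_1L_n,\qquad E\big(G(\varphi)-\langle\nabla f+\Delta,\varphi\rangle\big)^2\le\frac{\kappa_2(\sigma_1^2+L_n^2)}{n}\|\varphi\|^2 .$$

*Step 1: such an estimate yields an estimator with*
$$E\|\hat f-f\|^2\le(\log n)^C\kappa_2\Phi+C\kappa_1^{2d/(d+2)}\Psi. \tag{11}$$

Let $(e_k)_{k\in\mathbb N_0^d}$ be the orthonormal cosine basis of $L^2(X)$. The fields $\nabla e_k/(\pi|k|)$, $k\ne0$, are orthonormal. Integration by parts gives $\langle\nabla f,\nabla e_k\rangle=\pi^2|k|^2\langle f,e_k\rangle$.

For $0<r\le1$, let $P$ project onto the frequencies $|k|\le1/r$, and define
$$T\varphi=\sum_{|k|>1/r}\frac{\langle\varphi,\nabla e_k\rangle}{\pi^2|k|^2}\,e_k .$$
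Then $f=Pf+T\nabla f$. The rank of $P$ is at most $Cr^{-d}$, and the $j$th squared singular value of $T$ is at most $C\min\{r^2,j^{-2/d}\}$.

Let $N\le n$ be the least positive integer with $L^2N^{-2\alpha/d}\le\Phi$. Let $(\phi_i)$ be an orthonormal basis of $\mathcal V_b$ with $1/b=\lceil N^{1/d}\rceil$. It has at most $CN$ elements. Set
$$\hat f=\sum_i\big(\langle\hat F,P\phi_i\rangle+G(T^*\phi_i)\big)\phi_i .$$

The deterministic part of the error has norm at most $CLb^\alpha+CLh_0^\alpha+\|T\Delta\|$. For the random part, $\sum_i\|P\phi_i\|^2\le C\min\{N,r^{-d}\}$. Also, $\sum_i\|T^*\phi_i\|^2$ is at most the sum of the largest $CN$ squared singular values of $T$. Hence
$$\begin{aligned}E\|\hat f-f\|^2\le C\Big[&\Phi+L^2h_0^{2\alpha}+r^2\kappa_1^2L_n^2+\frac{\sigma_0^2}n\min\{N,r^{-d}\}\\&+\frac{\kappa_2(\sigma_1^2+L_n^2)}n\sum_{j\le N}\min\{r^2,j^{-2/d}\}\Big].\end{aligned}\tag{12}$$

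Choose $r=\min\{1,r_1,\sigma_0/\sigma_1\}$, where $r_1=n^{-1/d}(\kappa_1\eta)^{-2/(d+2)}$ and $1/0=\infty$. The following bounds hold.

- Both $r^2\kappa_1^2L_n^2$ and $\sigma_0^2r_1^{-d}/n$ are at most $\kappa_1^{2d/(d+2)}\Psi$.
- We have $\sigma_0^2\min\{N,(\sigma_1/\sigma_0)^d\}\le\sigma_0^2+\sum_{j\le N}\nu_j$ and $\sigma_1^2\min\{r^2,j^{-2/d}\}\le\nu_j$.
- For $j<N$, the choice of $N$ and (2) force $j\nu_j/n\le\Phi$. Also $\nu_N/n\le\Phi$, so $n^{-1}\sum_{j\le N}\nu_j\le(2+\log n)\Phi$.
- Since $d\ge2$, we have $n^{-1}L_n^2\sum_{j\le n}j^{-2/d}\le CL^2n^{-2\alpha/d}\log n$.

Substituting these in (12) proves (11).

If $\sigma_1=\infty$, take $P=I$ and omit $G$. The same calculation gives risk at most $(\log n)^C\Phi$, which proves all the upper bounds in that case. Assume now that $\sigma_1<\infty$.

*Step 2: parts (a) and (b).* By Lemma 5, $G(\varphi)=\langle u_0,\varphi\rangle$ has type $((\log n)^C,C)$. This proves (b). The same lemma gives
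$$\sup_xE|u_0(x)-\nabla f(x)|^2\le C(\sigma_1^2+L^2h_0^{2\alpha-2}). \tag{13}$$

If $p=1$, use the remaining $n'=\lfloor n/2\rfloor$ observations to form the control variate estimate
$$G(\varphi)=\langle u_0,\varphi\rangle+\frac1{n'}\sum_i\big(\tilde y_i-u_0(x_i)\big)\cdot\varphi(x_i).$$
It is unbiased given $u_0$. By (13), it has type $(0,(\log n)^C)$, which proves (a).

*Step 3: part (c).* Work with one partial derivative $u$ of $f$, its labels $y_i$, and the corresponding coordinate of $u_0$. Let $J'=\lfloor c_1\sqrt{\log n}\rfloor$, and split the remaining data into $J'$ batches of size $n'\ge n/(4J')$.

Let $h_1=2^{-J'}h_0$, and let $\Pi$ be the orthogonal projection onto $\mathcal V_{h_1}\supset\mathcal V_{h_0}$. Its kernel $\mathcal K$ satisfies
$$\int|\mathcal K(x,x')|\,dx'\le C,\qquad\|\mathcal K(x,\cdot)\|^2\le Ch_1^{-d}.$$
For $m=1,\dots,J'$, define
$$u_m=u_{m-1}+\frac1{n'}\sum_{i\in\text{batch }m}\big(y_i-u_{m-1}(x_i)\big)\mathcal K(x_i,\cdot).$$
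Then
$$u_m=u_{m-1}+\Pi\big(p(u-u_{m-1})\big)+\xi_m, \tag{14}$$
where $\xi_m$ has mean zero given the earlier data.

Put $M_m=\sigma_1^2+\sup_xE(u_m(x)-u(x))^2$. Independence within the batch gives
$$E\langle\xi_m,\varphi\rangle^2\le2M_{m-1}\|\varphi\|^2/n'. \tag{15}$$
Evaluate (14) at $x$. Apply Minkowski's inequality to the integral term, and use (15) with $\varphi=\mathcal K(x,\cdot)$. This yields
$$M_m\le C\Big(1+\frac1{n'h_1^d}\Big)M_{m-1}\le e^{CJ'}M_{m-1}.$$
Thus $M_m\le e^{CJ'^2}M_0$ for all $m\le J'$.

Let $Wv=\Pi((1-p)v)$, so that $\|W\|\le1/2$. Iterating (14) gives
$$u_{J'}-\Pi u=W^{J'}(u_0-\Pi u)+\sum_{m=1}^{J'}W^{J'-m}\big[\Pi\big(p(u-\Pi u)\big)+\xi_m\big].$$
Taking expectations,
$$\|Eu_{J'}-u\|\le CL\big(2^{-J'}h_0^{\alpha-1}+h_1^{\alpha-1}\big).$$
The centered terms in the iterated formula are uncorrelated. Lemma 5, (13) and (15) therefore give
$$\operatorname{Var}\langle u_{J'},\varphi\rangle\le e^{CJ'^2}\big(\sigma_1^2+L^2h_0^{2\alpha-2}\big)\|\varphi\|^2/n .$$

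Doing this in each coordinate yields a gradient estimate with
$$\kappa_1=(\log n)^C\,2^{-J'\min\{1,\alpha-1\}},\qquad\kappa_2=(\log n)^Ce^{CJ'^2}.$$
Choose $c_1$ so that $e^{CJ'^2}\le n^{\epsilon/2}$. Since $\alpha>1$, we have $\kappa_1\le e^{-c\sqrt{\log n}}$ for large $n$, and (11) proves (c). □
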